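# Relay-Assisted Multiple Access with a Self Interference Matrix: Oscillating Throughput and Hardness of Deciding Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-duplex relay serving saturated random access users is usually described by a single self interference coefficient, and its queue then has a closed-form stability condition. We ask what happens when the relay has several radios, each with its own queue, so that the coefficient becomes a matrix, not necessarily symmetric. We assume Rayleigh fading, an SINR threshold, one user per radio and no direct links to the destination. For a cyclic family of three-radio relays we determine stability, apart from the equality cases. Raising the relay's transmission probability can destroy stability. There is also a regime in which every queue is served faster than it is fed when all are busy, yet the throughput per user almost surely does not exist; we compute its lower and upper limits. For an arbitrary number of radios, with parameters written in binary, we prove that deciding stability is PSPACE-hard. This holds at every fixed positive rational threshold, even when each radio cancels its own signal perfectly.

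## I. Introduction

Pappas, Ephremides and Traganitis [1] analyzed a relay that receives and transmits in the same slot while assisting saturated users over a multi-packet reception channel. Its queue is stable when its transmission probability $q_0$ exceeds an explicit value $q_{0min}$, and the throughput is given by a formula in both the stable and the unstable case. Delay was studied in [2], and randomized activation of the relay in [3]. For two half-duplex relays, [4] gives stability conditions on the collision channel and simulations under multi-packet reception.

Self interference gives the queue of [1] an unusual feature: transmitting reduces its arrivals. If a relay has several radios, each receiver has to cancel all the local transmitters, and whatever remains lets a busy queue reduce the arrivals of the others. It is natural to ask whether there is still a threshold for $q_0$, whether the throughput is still well defined, and whether stability can still be read off from the coefficients.

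The closest work we know concerns general walks in an orthant. Three-dimensional walks can escape along a spiral on the boundary [5], as can reflected processes [6], [7]. Divergent time averages along ever slower cycles are known in dynamical systems [8], and queue-based random access can be unstable through oscillation [9]. Stability is undecidable for constrained walks with freely chosen transitions on each face [10], for Skorokhod problems with a given initial state [11], and for signed Hawkes processes [12]. We borrow the spiral from [5]–[7], and from [10], [11] the idea of storing a machine state in the set of nonzero coordinates. Those reductions do not carry over to the relay, whose rates have a fixed product form and whose arrivals can never be switched off completely.

In this work we answer the three questions in the negative, the last in the sense of computational complexity. Our relay has one user per radio, no direct links and an asymmetric matrix. Theorem 1 treats a cyclic family with three radios and gives the exact range over which the throughput per user oscillates. Theorem 2, the main result, shows that stability is PSPACE-hard when the number of radios is part of the input and the parameters are written in binary. Its proof shows that residual interference can evaluate any Boolean circuit accurately enough to control the stability of the queues.

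The model is given in Section II and the two theorems are proved in Section III. Section IV contains a numerical example, and Section V concludes.

## II. System Model

### A. Network Model

There are $K$ saturated users, a relay with $K$ full-duplex radios, and one destination. Time is slotted. User $k$ transmits with probability $q_k\in(0,1)$ and is heard only by radio $k$, which places each decoded packet in an infinite queue of length $Q_k(t)$.

A radio is *busy* if its queue is nonempty, and we write $b_k=1\{Q_k>0\}$. A busy radio transmits with probability $q_0\in(0,1]$, and its packet leaves the queue when the destination decodes it. Let $Y_k(t)$ be the number of packets of user $k$ delivered in the first $t$ slots. The throughput of user $k$ is $\lim Y_k(t)/t$, if this limit exists.

### B. Physical Layer Model

Received powers are exponential, and all fades and access decisions are independent. A packet is decoded when its SINR is at least $\gamma>0$.

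At receiver $k$, the signal of user $k$ has mean power $1$, and the residual signal of radio $j$ has mean power $g_{jk}\ge0$. We call $(g_{jk})$ the *self interference matrix*. Its diagonal plays the role of $r^\alpha g$ in [1]. The entries $g_{jk}$ and $g_{kj}$ belong to different cancelers and need not be equal. Noise at the relay would only rescale $q_k$, so we omit it.

At the destination, radio $k$ has mean power $h_k$ and the noise power is $\eta>0$. We specify the noise through $\sigma=e^{-\gamma\eta}$. Put
$$c(y)=1-q_0+\frac{q_0}{1+\gamma y}.$$
By the Rayleigh success formula [1, eq. (1)], the arrival and departure probabilities of queue $k$ are
$$\lambda_k=q_k\prod_j c(g_{jk})^{b_j},\qquad \mu_k=b_k\,q_0\,\sigma^{1/h_k}\prod_{j\ne k}c(h_j/h_k)^{b_j}.\tag{1}$$

The Markov chain $Q(t)$ is irreducible. We call the relay *stable* if this chain is positive recurrent. For $K=1$ this means $q_1c(g_{11})<q_0\sigma^{1/h_1}$, which is the condition $q_0>q_{0min}$ of [1].

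We write $|x|$ for the $\ell_1$ norm and $\Delta$ for a one-slot increment. We use Foster's criterion in the following form [5, Ch. 2]. An irreducible chain on $\mathbb Z_+^K$ with bounded jumps is positive recurrent if there are a function $V\ge0$, a constant $\epsilon>0$ and positive integers $\tau(x)$ such that
$$E_xV(Q(\tau(x)))\le V(x)-\epsilon\tau(x)$$
for all $x$ outside a finite set.

## III. Analysis

We first treat three radios with cyclic symmetry, and then an arbitrary number of radios.

### A. Three-radio case

#### 1) Arrival and service rates

Take indices modulo 3, and let
$$q_k=q,\quad h_k=1,\quad g_{kk}=g,\quad g_{k-1,k}=H>1,\quad g_{k+1,k}=1\qquad(k=1,2,3).\tag{2}$$
Define
$$w=\frac{c(H)}{c(1)}<1,\qquad \rho_0=\frac{q\,c(1)}{q_0\sigma},\qquad \rho_1=\frac{q\,c(g)}{q_0\sigma},\qquad s(b)=q_0\sigma\,c(1)^{|b|-1}.$$
Then (1) becomes
$$\mu_k=s(b)b_k,\qquad \lambda_k-\mu_k=s(b)v_k(b),\qquad v_k(b)=\rho_{b_k}w^{b_{k-1}}-b_k.\tag{3}$$
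The natural extension of the test in [1] asks that $\lambda_k<\mu_k$ when all radios are busy. This is the condition $\rho_1w<1$. When it holds, put
$$a=1-\rho_1w,\qquad B=a+\rho_0w,\qquad \Gamma=\frac{\rho_1-1-\rho_0w}{B},$$
$$\pi=\frac{\rho_0w}{B},\qquad T=\frac{q_0\sigma\,c(1)^2}{\pi+(1-\pi)c(1)}.$$
Since $(1+\Gamma)B=\rho_1(1-w)$, we have $\Gamma>-1$.

**Theorem 1.** *For the relay (2), from every initial state:*

*(i) If $\rho_1w>1$, then almost surely all queues tend to infinity and each user has throughput $q_0\sigma c(1)^2$.*

*(ii) If $\rho_1w<1$ and $\Gamma<1$, the relay is stable.*

*(iii) If $\rho_1w<1$ and $\Gamma>1$, then almost surely $|Q(t)|/t\to aT(\Gamma-1)$ and the aggregate throughput is $(2+\pi)T$, but no user has a throughput:*
$$\liminf_{t\to\infty}\frac{Y_k(t)}t=T\left(1-\frac{(1-\pi)\Gamma^2}{1+\Gamma+\Gamma^2}\right),\qquad \limsup_{t\to\infty}\frac{Y_k(t)}t=T\left(1-\frac{1-\pi}{1+\Gamma+\Gamma^2}\right).\tag{4}$$

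#### 2) Stability of the queues

Subtracting the initial values and the accumulated drifts from $Q_k$ and $Y_k$ gives six martingales with bounded increments. Let $\Omega_N$ be the event that all six are at most $(N+t)^{2/3}$ in absolute value for all $t$. By Azuma's inequality, $P(\Omega_N)\to1$ uniformly in the initial state. In particular, almost surely some $\Omega_N$ occurs.

If $\rho_1w>1$, every $v_k(b)$ is positive. All queues therefore grow linearly and are eventually always busy, which proves (i). From now on $a>0$.

We use fluid limits [13]. Take paths in $\Omega_N$, and divide time and space by scales $L\to\infty$ with $N+|Q(0)|=O(L)$. Apply the Arzelà–Ascoli theorem to $Q$, $Y$ and the times spent in each pattern $b$. A subsequence converges uniformly on compact sets to a Lipschitz *fluid path* $(x,y)$. For almost every $t$,
$$\dot x_k=S\sum_b\nu(b)v_k(b),\qquad \dot y_k=S\,\nu(b_k=1),\qquad \frac1S=\sum_b\frac{\nu(b)}{s(b)}.$$
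Here the probability vector $\nu$ is proportional to $s(b)$ times the local fraction of time spent in $b$. If $x_k(t)>0$, then $\nu(b_k=0)=0$. Also, $\dot x_k=0$ almost everywhere on $\{x_k=0\}$.

Checking the four values of $(b_{k-1},b_k)$ in (3) gives
$$v_k=-a+(1+\Gamma)B\,1\{b_{k-1}=0\}+B\,1\{b_{k-1}=1,b_k=0\}+B'\,1\{b_{k-1}=b_k=0\},$$
where $B'=\rho_0(1-w)-\Gamma B$.

If all coordinates of $x$ are positive, each has derivative $-aS$. Otherwise, for $x\neq0$, there is a unique $k$ with $x_k=0<x_{k-1}$. The equation $\dot x_k=0$ then gives $\nu(b_k=0)=a/B=1-\pi$. There are two cases.

*On a face, $x_{k+1}>0$.* Here $\nu$ is determined, and
$$S=T,\qquad \dot x_{k-1}=-aT,\qquad \dot x_{k+1}=a\Gamma T,\qquad \dot y_k=\pi T,\qquad \dot y_{k\pm1}=T.\tag{5}$$

*On an axis, $x_{k+1}=0$.* Let $\nu_i=\nu(b_k=i,b_{k+1}=0)$, so that $\nu_0\le a/B$. The equation $\dot x_{k+1}=0$ reads
$$\Gamma(a-B\nu_0)+B\nu_1+\rho_0(1-w)\nu_0=0,\tag{6}$$
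and the remaining coordinate satisfies
$$\dot x_{k-1}/S=-a+(1+\Gamma)B(\nu_0+\nu_1).$$

- If $\Gamma>0$, the terms of (6) are nonnegative and cannot all vanish. So this case occurs only on a null set of times.
- If $\Gamma=0$, then $\nu_0=\nu_1=0$ and $\dot x_{k-1}=-aS$.
- If $-1<\Gamma<0$, then (6) gives $B(\nu_0+\nu_1)\le a$. Hence $\dot x_{k-1}\le a\Gamma S$.

Suppose $\Gamma<1$. In every case that occurs, $|x|$ decreases at a rate bounded away from zero. So there is a $t_0$ such that every fluid path with $|x(0)|=1$ has $x(t_0)=0$. If $|Q(0)|=N$, then $|Q(\lceil t_0N\rceil)|$ is uniformly $o(N)$ on $\Omega_N$, and it is always $O(N)$. Its mean is thus at most $N/2$ for large $N$, and Foster's criterion proves (ii).

#### 3) Throughput

Now let $\Gamma>1$ and $r=aT(\Gamma-1)$. Call $\{\min_kx_k=0\}$ the boundary. Off the boundary every queue has the same negative drift, so the chain hits the boundary almost surely. After it has done so, going back to the last visit shows that on $\Omega_N$
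$$\min_kQ_k(t)\le1+2(N+t)^{2/3}.\tag{7}$$
By (5), a fluid path on the boundary satisfies $\frac{d}{dt}|x|=r$ almost everywhere while it is nonzero.

We first prove linear growth. Fix $0<\epsilon<\min(1,r)$. We claim that, for large $N$, every path in $\Omega_N$ that starts on the boundary with $|Q(0)|=N$ satisfies $|Q(t)|\ge\epsilon(N+t)$ for all $t$.

Otherwise, along a sequence $N\to\infty$, let $t_N$ be the first violation, and rescale by $N+t_N$. Pass to a fluid limit with $t_N/(N+t_N)\to t^*$. It lies on the boundary by (7), has $|x(0)|=1-t^*$, and is nonzero on $(0,t^*]$. Hence $|x(t^*)|=1-t^*+rt^*>\epsilon$, contrary to the choice of $t_N$.

The shift-invariant event $\{\liminf|Q(t)|/t>0\}$ therefore has probability at least $1/2$ from all but finitely many boundary states. By irreducibility, and because the boundary is hit almost surely, its probability has a positive lower bound over all initial states. By Lévy's zero-one law it has probability one.

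Consequently, almost surely, every subsequential limit of $(Q(nt),Y(nt))/n$ starts at $0$, lies on the boundary and has $|x(t)|=rt$. We now describe such a path.

Whenever $x_{k-1}$ and $x_k$ are both positive, $x_k$ decreases. So once $x_k=0<x_{k-1}$, the coordinate $x_k$ stays at zero, and (5) holds, until $x_{k-1}$ vanishes. Call this phase $k$. It is followed by phase $k-1$.

A phase that begins at time $t$ has to drain the amount $rt$ at rate $aT$, so it ends at time $\Gamma t$. Likewise, any phase in progress at time $t$ ends by time $\Gamma t$. The phases are therefore the intervals $[t_1\Gamma^i,t_1\Gamma^{i+1}]$, $i\in\mathbb Z$, for some $t_1>0$, and every third one is phase $k$.

The fraction of $[0,t]$ spent in phase $k$ is largest at the end of such a phase, where it equals
$$\frac{1-\Gamma^{-1}}{1-\Gamma^{-3}}=\frac{\Gamma^2}{1+\Gamma+\Gamma^2}.$$
It is smallest at the start of such a phase, where it equals $1/(1+\Gamma+\Gamma^2)$. By (5), the range of $y_k(t)/t$ is exactly the interval between the two values in (4).

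Taking $t=1$ shows that every limit point of $Y_k(n)/n$ lies in this interval. Taking $t$ at the two ends of a phase $k$ shows that both endpoints are limit points. Finally, every fluid limit has $|x(1)|=r$ and $|y(1)|=(2+\pi)T$. This proves (iii). ∎

### B. K-radio case

**Theorem 2.** *Fix a rational $\gamma>0$. Consider relays with $q_0=1$, $g_{kk}=0$ and $h_k\in\{1/2,1\}$, specified by $K$ and by rational numbers $q_k$, $g_{jk}$, $\sigma$ written in binary. Deciding whether such a relay is stable is PSPACE-hard, even under the promise that its chain is either positive recurrent or transient.*

Full-duplex operation is essential here. If $q_0=1$ and all $g_{kk}$ are large enough, (1) gives every busy queue a negative drift. The relay is then stable, by Foster's criterion with $V=\sum Q_k^2$.

#### 1) Arrival and service rates

We first show that the matrix can impose an arbitrary rule on some of the arrival rates. A *rule* on $d$ queues is a family $r_k(x)$, $x\in\mathbb Z_+^d$, with values in a given finite set of rationals in $[0,3]$, which a given Boolean circuit computes from the support of $x$. With $e_k$ the unit vectors, define
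$$\mathcal Lf(x)=\sum_{k}r_k(x)\,[f(x+e_k)-f(x)]+\sum_{k:\,x_k>0}[f(x-e_k)-f(x)].$$

**Lemma 1.** *Given a rule and a rational $\epsilon\in(0,1)$, one can construct in polynomial time a relay as in Theorem 2, with $d$ storage queues $X$ and further gate queues $Z$, that has the following property. There are a constant $M$, a function $s$ of the state with $0<s_{\min}\le s\le1$, and a function $\Phi\ge0$ of $Z$ and the support of $X$, with bounded increments, such that in every state*
$$E[\Delta f(X)+\Delta\Phi]\le s\Big(\mathcal Lf(X)+\epsilon-1\{\max_iZ_i\ge M\}\Big)\tag{8}$$
*for every $f$ that is 1-Lipschitz in the $\ell_1$ norm.*

*Proof.* **Construction.** Build a circuit of NOR gates $1,\dots,m$, in topological order, whose inputs are the busy indicators of the storage queues. For each $k$ and each candidate value $v$ of $r_k(X)(1+\gamma)^{-b_k}$, include a separate gate $o(k,v)$ that equals 1 exactly when this value is $v$. Assign one radio to each gate, so that $K=d+m$. Give the gates $h=1$ and the storage radios $h=1/2$.

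For $j\ne k$ and any rational $w_{jk}\in(0,1]$, there is a rational $g_{jk}$ with $c(g_{jk})=w_{jk}\,c(h_j/h_k)$. With this choice, (1) becomes
$$\lambda_k=q_kF_k\prod_{j\ne k}w_{jk}^{b_j},\qquad \mu_k=b_k\sigma^{1/h_k}F_k,\qquad F_k=\prod_{j\ne k}c(h_j/h_k)^{b_j}\in[\varphi,1],$$
where $\varphi=(1+2\gamma)^{-K}$.

Let $\xi$ and $\sigma$ be small powers of $1/2$, fixed at the end of the proof, and let $\Lambda=3(1+\gamma)$. We choose the parameters as follows.

- For a gate $i$, put $q_i=(1-\xi)\sigma$, and $w_{ji}=\xi$ for each input $j$ of $i$.
- For a storage radio $k$, put $q_k=\Lambda\sigma^2$ and $w_{o(k,v),k}=\max(v/3,\xi)$.
- All other $w_{jk}$ equal 1.

**Storage queues.** Put $\bar s=(1+\gamma)\sigma^2$ and $s=\bar s\prod_jc(2h_j)^{b_j}$, the product being over all radios. Then $\varphi\bar s\le s\le\bar s$, and each storage radio has
$$\mu_k=sb_k,\qquad \lambda_k=3s(1+\gamma)^{b_k}\prod_{j\ne k}w_{jk}^{b_j}\le\Lambda s.$$

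Let $\beta_i$ be the value that the circuit assigns to gate $i$ on the current support of $X$. Let $I_i=1\{b_i\ne\beta_i\}$ indicate that gate $i$ is wrong, and let $I=\max_iI_i$. If $I=0$, exactly one gate $o(k,v)$ is busy for each $k$, and it is the correct one. Hence, in every state,
$$|\lambda_k/s-r_k|\le\Lambda(\xi+I).$$

Let $J$ be the number of arrivals and departures at storage queues in a slot. An arrival requires the user to transmit, which has probability $\Lambda\sigma^2$. A departure requires a received power of at least $\gamma\eta$, which has probability $\sigma^2$. These $2d$ necessary conditions are independent, so $E[J(J-1)]\le4d^2\Lambda^2\sigma^4$.

The increment of $f$ differs by at most $2J(J-1)$ from the sum of the increments that the $J$ events would cause separately. Therefore
$$E\Delta f\le s\mathcal Lf+d\Lambda\bar s(\xi+I)+8d^2\Lambda^2\sigma^4.\tag{9}$$

**Gate queues.** Since $q_0=1$, the arrival and the departure at a radio are independent given the state. So, for convex $u$,
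$$E\Delta u(Z_i)\le\lambda_i\,[u(Z_i+1)-u(Z_i)]-\mu_i\,[u(Z_i)-u(Z_i-1)],\tag{10}$$
where the last term is absent at $Z_i=0$. Define
$$u_0(z)=z,\qquad u_1(z)=z+\xi\,(\xi^{-1}-z)_+^2.$$
Both functions are convex and 1-Lipschitz on $\mathbb Z_+$. The second differences of $u_1$ are at most $2\xi$, and $u_1(1)-u_1(0)=\xi-1$.

Hold $\beta_i$ fixed and consider the drift of $u_{\beta_i}(Z_i)$. Suppose first that all inputs of gate $i$ are correct.

- If $\beta_i=0$, some input is busy. The drift is at most $\sigma F_i(\xi-I_i)$.
- If $\beta_i=1$ and $Z_i=0$, no input is busy. The drift is $-\sigma F_i(1-\xi)^2$.
- If $\beta_i=1$ and $Z_i>0$, then (10) bounds the drift by $3\xi\sigma F_i$.

If some input is wrong, the drift is still at most $\lambda_i+\mu_i\le2\sigma$. In all cases it is at most
$$\sigma\Big(3\xi-\varphi I_i+3\sum_{j<i}I_j\Big).$$

The weights $\theta_i=\varphi^{-1}(4/\varphi)^{m-i}$ satisfy $\varphi\theta_j-3\sum_{i>j}\theta_i\ge1$. Put $\Theta=\sum_i\theta_i$ and $\Psi=\sum_i\theta_iu_{\beta_i}(Z_i)$. The values $\beta_i$ change only if $X$ moves, which has probability at most $d(\Lambda+1)\bar s$. Such a change alters $\Psi$ by at most $\Theta/\xi$. Hence
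$$E\Delta\Psi\le\sigma(3\xi\Theta-I)+d(\Lambda+1)\bar s\,\Theta/\xi.\tag{11}$$

To control long gate queues, let $M=\sigma^{-2}$, $\chi(0)=0$ and $\chi(z+1)-\chi(z)=\min(1,z/M)$. A busy gate always has $\lambda_i\le(1-\xi)\mu_i$, so (10) gives
$$E\Delta\chi(Z_i)\le\sigma^3-\sigma\varphi\xi\,1\{Z_i\ge M\}.\tag{12}$$

**Choice of constants.** Let
$$\Phi=\frac{d\Lambda\bar s}{\sigma}\,\Psi+\sum_i\chi(Z_i).$$
When (9), (11) and (12) are combined, the terms in $I$ cancel, and
$$E[\Delta f+\Delta\Phi]\le s\mathcal Lf+d\Lambda\bar s\,\xi(1+3\Theta)+C\sigma^3-\sigma\varphi\xi\,1\{\max_iZ_i\ge M\},$$
where $C=8d^2\Lambda^2+d^2\Lambda(\Lambda+1)(1+\gamma)^2\Theta/\xi+m$.

First choose $\xi$ so that $d\Lambda\xi(1+3\Theta)\le\epsilon\varphi/2$. Then choose $\sigma$ so that
$$C\sigma^3\le\epsilon\varphi\bar s/2,\qquad \bar s\le\sigma\varphi\xi,\qquad \Lambda\sigma^2<1.$$
This gives (8). The numbers $K$, $\varphi$ and $\Theta$ do not depend on $\xi$ or $\sigma$, and $\log\Theta=O(K^2)$. So all parameters have polynomially many bits. ∎

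#### 2) A rule that iterates a circuit

Let a circuit compute a partial map $u\mapsto u^+$ on $\{0,1\}^n$. It is PSPACE-hard to decide whether this map has a cycle, by the following standard argument.

Take a deterministic polynomial-space machine whose configurations on a given input have $p$ bits. Let $u$ be a configuration together with a $p$-bit counter. If the configuration accepts, let $u^+$ be the initial configuration with counter zero. Otherwise make one step and increment the counter, leaving $u^+$ undefined on overflow. Rejecting and invalid configurations are left unchanged by a step. Every cycle contains a reset, so a cycle exists exactly when the machine accepts.

We use $d=6n$ storage queues, indexed by $\mathbb Z_3\times\{1,\dots,n\}\times\{0,1\}$. The first index is called the *bank*. The word $u$ is represented in bank $j$ by the set
$$S(j,u)=\{(j,i,u_i):1\le i\le n\}.$$
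Say that $x$ is in *mode* $(j,u)$ if $u^+$ is defined and
$$S(j,u)\subseteq\operatorname{supp}x\subseteq S(j,u)\cup S(j+1,u^+).$$
A state is in at most one mode, since bank $j$ must be nonempty and bank $j-1$ empty.

Let $\delta=2^{-n}$. In mode $(j,u)$, put $r_k=1+\delta+b_k$ for $k\in S(j+1,u^+)$. In all other cases put $r_k=0$. A circuit of polynomial size computes this rule. Under $\mathcal L$, the current word drains at rate $1$ while its successor is written in the next bank at rate $1+\delta$.

We apply Lemma 1 with
$$L=1+8(n+\delta^{-1}),\qquad \epsilon=\min\left(\frac1{2L},\frac{\delta^2}{1200\,d}\right).$$
Since PSPACE is closed under complement, Theorem 2 follows from the next two lemmas.

#### 3) Stability of the queues

**Lemma 2.** *If the map has no cycle, the relay is stable.*

*Proof.* Let $\ell(u)<2^n$ be the number of times the map can be applied starting from $u$. Put $\omega(u)=(1+\delta)^{2\ell(u)}\in[1,8]$, and define
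$$W(x)=\sum_{j\in\mathbb Z_3}\max_u\Big(\omega(u)\min_{k\in S(j,u)}x_k\Big),\qquad V(x)=|x|+(n+\delta^{-1})W(x).$$
The function $V$ is $L$-Lipschitz, and $W$ is nondecreasing in each coordinate.

If $x\ne0$ is in no mode, there are only departures under $\mathcal L$, so $\mathcal LV\le-1$.

In mode $(j,u)$, the support lies in $S(j,u)\cup S(j+1,u^+)$ both before and after any jump of $\mathcal L$. Hence only these two words contribute to $W$. The drift of a minimum is at most the drift of a minimizing coordinate, so
$$\mathcal LW\le-\omega(u)+(1+\delta)\omega(u^+)\le-\delta.$$
As $\mathcal L|x|=n\delta$, we again get $\mathcal LV\le-1$. Finally, $\mathcal LV(0)=0$.

By (8), the function $V/L+\Phi$ has drift at most $-s_{\min}/(2L)$ outside the finite set $\{X=0,\ \max_iZ_i<M\}$. Foster's criterion applies. ∎

**Lemma 3.** *If the map has a cycle, the chain is transient.*

*Proof.* Let $u_0,u_1,\dots$ run periodically through the cycle, and write $S_j=S(j\bmod3,u_j)$. Start with $N$ packets in each queue of $S_0$ and all other queues empty. Then $\Phi(0)$ does not depend on $N$.

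We measure durations on the clock $U(t)=\sum_{t'<t}s(t')$, which satisfies $U(t)\ge s_{\min}t$. Call $r_k-b_k$ the *nominal drift* of storage queue $k$, and define its error by
$$A_k(t)=X_k(t)-X_k(0)-\sum_{t'<t}s(t')\,\big(r_k(t')-b_k(t')\big).$$
By (8) with $f=\pm x_k$, the processes $\pm A_k+\Phi-\epsilon U$ are supermartingales with bounded increments. Since $\Phi\ge0$, Azuma's inequality shows that for large $N$, with probability at least $1/2$,
$$|A_k(t)|\le2\epsilon\,(N+U(t))\quad\text{for all }k\text{ and }t.\tag{13}$$
We prove that $X$ never vanishes on this event. Take $N\ge100d/\delta$.

Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which a queue of $S_j$ is empty. Put
$$N_j=\min_{k\in S_j}X_k(t_j),\qquad E_j=\frac{\delta N_j}{50d}.$$
We show by induction that $t_j$ is finite and that, at time $t_j$:

- (a) $N_j\ge N$ and $N+U(t_j)\le4N_j/\delta$.
- (b) Each queue of $S_j$ holds at most $N_j+3E_j$ packets.
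- (c) Each queue of bank $j+1$ holds at most $E_j$ packets, and each other storage queue outside $S_j$ holds at most $5E_j$.

These statements hold for $j=0$. Assume them for $j$, and write $E=E_j\ge2$. Follow the path from $t_j$ until $t_{j+1}$, or until the clock has advanced by at least $2N_j-1$, whichever comes first. Let $D\le2N_j$ be the duration of this interval. By (a) and (13), each $A_k$ changes by at most $24\epsilon N_j/\delta\le E$ over any subinterval.

*Queues outside $S_j\cup S_{j+1}$.* While all of $S_j$ is busy, the only possible modes are $(j,u_j)$ and modes $(j-1,u)$ with $u^+=u_j$. So these queues have $r_k=0$, and by (c) each is busy for a duration of at most $6E$. When none of them is busy, the state is in mode $(j,u_j)$. This mode therefore holds for all but $G=6dE$ of the duration.

*Queues of $S_j$.* They share a common nominal drift, which is $-1$ in mode $(j,u_j)$ and always lies in $[-1,2]$. The initially smallest queue stays nonnegative, so
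$$D\le N_j+3G+E<2N_j-1.$$
The interval thus ends at $t_{j+1}$. Since one queue has emptied, $D\ge N_j-E$. By (b) and the common drift, each queue of $S_j$ then holds at most $5E$ packets.

Because $D>6E$, every storage queue outside $S_j\cup S_{j+1}$ has been empty at some time in the interval. It therefore ends with at most $E$ packets. This includes all of bank $j+2$.

*Queues of $S_{j+1}$.* Their nominal drift is $1+\delta$ in mode $(j,u_j)$ and $-b_k$ otherwise. Hence
$$N_{j+1}\ge(1+\delta)(D-G)-G-E\ge(1+\delta)N_j-21dE\ge(1+\delta/2)N_j.$$
In particular $E_{j+1}\ge E$, so (c) holds for $j+1$.

For $k,l\in S_{j+1}$, the nominal drift of $X_k-X_l$ is nonpositive whenever $X_k>X_l$. A stretch of slots with $X_k>X_l$ begins with a difference of at most $\max(E,2)=E$. The difference is therefore at most $3E$ at $t_{j+1}$, which gives (b).

Finally,
$$N+U(t_{j+1})\le4N_j/\delta+2N_j\le4N_{j+1}/\delta,$$
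which gives (a) and completes the induction.

Throughout $[t_j,t_{j+1})$ the queues of $S_j$ are busy. So with probability at least $1/2$ the irreducible chain never reaches the empty state, and it is transient. ∎

## IV. Numerical Results

We evaluate the formulas of Theorem 1 for $\gamma=0.6$, $q=0.9$, $\sigma=0.1$ and $H=1665$. The table gives rounded values.

| $g$ | $q_0$ | $\rho_1w$ | $\Gamma$ | Behavior |
|---|---|---|---|---|
| 5 | 0.8 | 1.291 | – | all queues grow; throughput per user 0.039 |
| 5 | 0.9 | 0.495 | 0.82 | stable |
| 5 | 1 | 0.004 | 1.23 | $Y_k(t)/t$ oscillates between 0.037 and 0.046 |
| 10 | 1 | 0.002 | 0.27 | stable |
| 0 | 1 | 0.014 | 8.03 | $Y_k(t)/t$ oscillates between 0.008 and 0.061 |

The first three rows show that the stabilizing values of $q_0$ need not have the form $q_0>q_{0min}$. In the third row, arrivals are below one percent of the service rate when all radios are busy, and still the relay is unstable.

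The last three rows show the effect of cancellation. With $g=10$ the relay is stable. When each radio cancels its own signal perfectly, every user's running average keeps varying by a factor of about $7.5$, although the aggregate throughput converges.

## V. Conclusions

We replaced the self interference coefficient of a random access relay by a matrix. For a cyclic family with three radios we determined stability outside the cases $\rho_1w=1$ and $\Gamma=1$, and found a regime in which the users have no long-run throughput. For general matrices we proved that stability is PSPACE-hard to decide. Hence no stability test that runs in polynomial time covers them all, unless P = PSPACE.

The reduction uses an asymmetric matrix and parameters of exponential range. We leave open whether stability remains hard for symmetric matrices or for parameters of bounded range, and whether the general problem is decidable.
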